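\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Regret Bound for Expected Improvement\\
in Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) is a standard rule for deciding where to evaluate a noisy black-box function. Tran-The, Gupta, Rana and Venkatesh (2022) studied EI with a rescaled variance and with the best predictive mean among the sampled points as the incumbent. They showed that its reported points have cumulative regret $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We derive this theorem from two short inequalities. By Markov's inequality, the largest EI value is at least a fixed fraction of the current regret. The same value is at most the increment of a running maximum plus a confidence width, and the increments telescope. The argument needs no closed form of EI, no case analysis and no Lipschitz continuity. It gives explicit constants for every regularization parameter.
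\end{abstract}

\section{Introduction}

Tuning a learning algorithm \citep{Snoek12} or the gait of a robot \citep{Lizotte07} amounts to maximizing a function $f$ that is accessible only through costly, noisy evaluations. At iteration $t$, an algorithm for this task queries a point $x_t$ of a domain $\mathcal X$ and reports a point $x_t^+$ as its current guess for a maximizer $x^*$. Following \citet{TranThe22}, we judge it by the \emph{cumulative regret} of these guesses,
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=f(x^*)-f(x_t^+).
\]
We work in the non-Bayesian setting. Thus $f$ is a fixed element of a reproducing kernel Hilbert space (RKHS), and a Gaussian process (GP) serves only as the algorithm's model.

The expected improvement (EI) rule \citep{Mockus75} queries the point whose modelled value has the largest expected excess over a threshold, called the incumbent. Without noise, the incumbent is the best value seen so far. It is bounded and never decreases, so the improvements have a bounded sum, and the analysis of \citet{Bull11} rests on this fact. With noise, a common incumbent is the best predictive mean among the sampled points. This quantity can fall as well as rise, so Bull's argument does not apply directly.

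\citet{Wang14} avoided this incumbent by maximizing the predictive mean over the whole domain. \citet{Nguyen17} considered the best noisy observation together with a stopping threshold.

\citet[Theorem 1]{TranThe22} treated the best sampled predictive mean and obtained $R_T=\mathcal O(\gamma_T\sqrt T)$ for an algorithm that knows neither the norm of $f$ nor the noise level. Their proof splits $r_t$ into two terms, each with its own lemma based on the closed form of EI. Its central step bounds the sum of the improvements over the incumbent. That step distinguishes three cases, passes to the subsequence of improving iterations, and decomposes the resulting sum twice more. This suggests a question: \emph{is there a monotone quantity that makes the noisy analysis as direct as the noise-free one?} We show that there is. Our contributions are the following.
\begin{itemize}
\item We place a nondecreasing sequence $M_t$ underneath the incumbent, and show that at every iteration $t\ge2$
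\[
\text{constant}\cdot r_t\;\le\;\text{largest EI value}\;\le\;M_t-M_{t-1}+\text{constant}\cdot\text{confidence width at }x_t .
\]
Each inequality takes a few lines, and summing over $t$ proves the theorem.
\item We obtain explicit constants, for every regularization parameter and for all horizons at once. The only inputs are the two lemmas that also underlie the analysis of GP-UCB. They do not involve EI, and we prove them in the appendix.
\end{itemize}

\section{Preliminaries}

We maximize $f$ over $\mathcal X\subset\mathbb R^d$. As usual, the maxima of $f$ and of the acquisition functions are assumed to be attained, and ties are broken measurably. We write $a_+=\max\{a,0\}$. The letter $Z$ denotes a standard normal variable, with distribution function $\Phi$ and density $\phi$.

\subsection{Regularity Assumptions}

Let $k$ be a measurable positive semi-definite kernel with $k(x,x)\le1$, and let $H_k$ be its RKHS. We assume $f\in H_k$ and $\|f\|_k\le B$. In particular, $|f(x)|=|\langle f,k(x,\cdot)\rangle_k|\le B$ for all $x$.

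The observations are $y_t=f(x_t)+\epsilon_t$. For some filtration $(\mathcal F_t)$, the query $x_t$ is $\mathcal F_{t-1}$-measurable, the noise $\epsilon_t$ is $\mathcal F_t$-measurable, and
\[
\mathbb E[e^{a\epsilon_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}\qquad\text{for all }a\in\mathbb R,
\]
where $R\ge0$ is a constant.

\subsection{Gaussian process bandit optimization}

Fix a regularization parameter $\lambda>0$. Put $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. The predictive mean and variance after $t$ observations are
\[
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x),
\]
with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. The maximum information gain is
\[
\gamma_t=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det(I+\lambda^{-1}K_t),\qquad\gamma_0=0.
\]
Points may repeat in this supremum, as they may in the algorithm. Given $\delta\in(0,1)$, the predictive standard deviation at iteration $t$ is multiplied by
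\[
\omega_t=\sqrt{\gamma_{t-1}+1+\ln(1/\delta)}.
\]

\subsection{Expected Improvement}

For $t\ge2$, the incumbent is $\mu_t^+=\max_{i<t}\mu_{t-1}(x_i)$, and the acquisition function is
\begin{equation}\label{eq:ei}
\alpha_t(x)=\mathbb E_Z\Big[\big(\mu_{t-1}(x)-\mu_t^++\omega_t\sigma_{t-1}(x)Z\big)_+\Big],
\end{equation}
where the data are held fixed in the expectation. With $u=\mu_{t-1}(x)-\mu_t^+$ and $v=\omega_t\sigma_{t-1}(x)$, this is the familiar $u\Phi(u/v)+v\phi(u/v)$ if $v>0$, and $u_+$ if $v=0$. We shall use only \eqref{eq:ei}.

\section{Gaussian Process Expected Improvement (GP-EI) Algorithm}

Algorithm~\ref{alg} is Algorithm 1 of \citet{TranThe22}. There is no incumbent before the first observation, so we allow any first query.

\begin{algorithm}[ht]
\caption{GP-EI \citep{TranThe22}}\label{alg}
\begin{algorithmic}[1]
\STATE Query any $x_1\in\mathcal X$, observe $y_1$, and report $x_1^+=x_1$.
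\FOR{$t=2,3,\dots$}
\STATE Query $x_t\in\argmax_{x\in\mathcal X}\alpha_t(x)$ and observe $y_t$.
\STATE Report $x_t^+\in\argmax_{x\in\{x_1,\dots,x_t\}}\mu_{t-1}(x)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

About the incumbent and the reported point, the proof needs only that
\begin{equation}\label{eq:inc}
\mu_{t-1}(x_i)\le\mu_t^+\le\mu_{t-1}(x_t^+)\qquad\text{for all }i<t.
\end{equation}
It therefore applies equally if $x_t^+$ is selected among $x_1,\dots,x_{t-1}$, as in the notation table of that paper.

\subsection{Theoretical Result}

Define the constants
\[
c=B+R\sqrt{2/\lambda},\qquad p=\mathbb P(Z\ge c)\in(0,\tfrac12].
\]
The algorithm uses neither of them.

\begin{theorem}[Theorem 1 of \citealp{TranThe22}, with explicit constants]\label{thm}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
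R_T\le\frac1p\Big(5B+(4c+2)\,\omega_T\sqrt{2(1+\lambda)T\gamma_T}\Big).
\end{equation}
In particular, $R_T=\mathcal O(\gamma_T\sqrt T)$.
\end{theorem}

The rate follows from \eqref{eq:main} because $\gamma_T\ge\gamma_1>0$, and hence $\omega_T=\mathcal O(\sqrt{\gamma_T})$. (If $\gamma_1=0$, then $k=0$ and there is no regret.) The implied constant is uniform over $\lambda\in[1,3]$, which covers the choice $\lambda=1+2/T$ made in the original proof.

For $R>0$, we have $\omega_T\le\beta_T/(\sqrt2R)$ with $\beta_T=B+\sqrt2R\,\omega_T$. So \eqref{eq:main} also gives the more detailed form $\mathcal O(\beta_T\sqrt{T\gamma_T})$ stated by \citet{TranThe22}. Both $1/p$ and the constant in their proof grow like $e^{c^2/2}$, up to polynomial factors.

\subsection{Proof of Theorem~\ref{thm}}

We use two standard lemmas, which hold for every sampling rule. Their proofs are in Appendix~\ref{app}.

\begin{lemma}[\citealp{Abbasi12,Chowdhury17}]\label{lem:conf}
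With probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
|f(x)-\mu_{t-1}(x)|\le c\,\omega_t\sigma_{t-1}(x)\qquad\text{for all }t\ge1\text{ and }x\in\mathcal X.
\end{equation}
\end{lemma}

\begin{lemma}[cf.\ \citealp{Srinivas12}]\label{lem:var}
As $t$ grows, $\sigma_t(x)$ is nonincreasing, while $\gamma_t$ and $\omega_t$ are nondecreasing. Moreover, $\sum_{t=1}^T\sigma_{t-1}(x_t)\le\sqrt{2(1+\lambda)T\gamma_T}$.
\end{lemma}

Assume from now on that \eqref{eq:conf} holds; the rest of the proof is deterministic. Fix $T$ and define
\[
s_t=\omega_T\,\sigma_{t-1}(x_t),\qquad M_t=\max_{i\le t}\big(f(x_i)-c\,s_i\big)\qquad(1\le t\le T).
\]
The idea is that once $x_i$ has been queried, its predictive mean stays above $f(x_i)-cs_i$ up to time $T$. So the incumbent may fluctuate, but only above a floor that never drops. Let $2\le t\le T$.

\paragraph{Upper bounding the instantaneous regret.}
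Keep only the event $\{Z\ge c\}$ in the expectation \eqref{eq:ei}, as in Markov's inequality. For every $x\in\mathcal X$ this gives
\begin{equation}\label{eq:markov}
\alpha_t(x_t)\ge\alpha_t(x)\ge p\,\big[\mu_{t-1}(x)-\mu_t^++c\,\omega_t\sigma_{t-1}(x)\big].
\end{equation}
At $x=x^*$, the bracket is at least $f(x^*)-\mu_t^+$, by \eqref{eq:conf}. At $x=x_t^+$, it is at least $c\,\omega_t\sigma_{t-1}(x_t^+)\ge\mu_t^+-f(x_t^+)$, by \eqref{eq:inc} and \eqref{eq:conf}. Adding these two instances of \eqref{eq:markov} yields
\begin{equation}\label{eq:lower}
p\,r_t\le2\alpha_t(x_t).
\end{equation}

\paragraph{Upper bounding the expected improvement.}
For $i<t$, Lemma~\ref{lem:var} gives $\omega_t\sigma_{t-1}(x_i)\le s_i$, and so $\mu_t^+\ge\mu_{t-1}(x_i)\ge f(x_i)-cs_i$. Maximizing over $i<t$, and separately applying \eqref{eq:conf} at $x_t$, we get
\begin{equation}\label{eq:floor}
\mu_t^+\ge M_{t-1},\qquad\mu_{t-1}(x_t)\le f(x_t)+cs_t\le M_t+2cs_t.
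\end{equation}
At $x=x_t$, the integrand in \eqref{eq:ei} is therefore at most the nonnegative quantity $M_t-M_{t-1}+2cs_t+s_t|Z|$. Since $\mathbb E|Z|\le1$,
\begin{equation}\label{eq:upper}
\alpha_t(x_t)\le M_t-M_{t-1}+(2c+1)s_t.
\end{equation}

\paragraph{Upper bounding the sum.}
Combine \eqref{eq:lower} with \eqref{eq:upper} and sum over $2\le t\le T$. Since $|f|\le B$, we have $r_1\le2B$ and $M_T-M_1\le2B+cs_1$. Hence
\[
R_T\le2B+\frac2p\Big(2B+(2c+1)\sum_{t=1}^Ts_t\Big).
\]
Finally, $2B\le B/p$, and $\sum_{t\le T}s_t\le\omega_T\sqrt{2(1+\lambda)T\gamma_T}$ by Lemma~\ref{lem:var}. This proves \eqref{eq:main}.\qed

\paragraph{Comparison with the original proof.}
We keep two ideas of \citet{TranThe22}. One is to test the optimality of $x_t$ against both $x^*$ and $x_t^+$. The other is to bound the later variance of a sampled point by its variance when it was queried. The work around these ideas is replaced as follows.
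\begin{itemize}
\item Their Lemmas 1 and 2 rest on a two-sided comparison between EI and the true improvement. They use the calculus of $\tau(z)=z\Phi(z)+\phi(z)$, treat zero variance separately, and combine two lower bounds on EI to eliminate $\sigma_{t-1}(x^*)$. The single linear bound \eqref{eq:markov} does the job of both lemmas. It compares EI directly with an upper confidence bound, so no variance has to be eliminated.
\item Their Lemma 3 bounds the sum of the improvements over the incumbent, which they identify as the main difficulty. Our proof never forms this sum. The running maximum makes the bound \eqref{eq:upper} valid at every iteration, improving or not. This removes the three cases, the subsequence, the estimates of their Terms 5--8, and the appeal to Lipschitz continuity on a bounded domain.
\end{itemize}

\section{Related works}

In the noise-free setting, \citet{Bull11} compared EI with the true improvement through a ratio of the form $\tau(B)/\tau(-B)$, and used the monotonicity of the best observed value. Our $M_t$ is a substitute for that value. The recent analysis of noise-free EI with a nugget by \citet{Wang26a} also works with this ratio, together with a case distinction and a subsequence of improving iterations.

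In the noisy setting, \citet{Wang14} adapted Bull's comparison to a rescaled variance. Work after \citet{TranThe22} has addressed other algorithms, assumptions or notions of regret. \citet{Hu22} add an evaluation cost to EI and bound the regret of the queried points by $\mathcal O(\gamma_T\sqrt{T\ln T})$. \citet{Wang25a} and \citet{Wang25b} study unscaled EI when $f$ is drawn from a GP, the latter for three different incumbents. \citet{Wang26b} design an EI method for simulation optimization with input-dependent noise; we have not compared our argument with their proofs. We are not aware of an earlier simplified proof of Theorem~\ref{thm}.

Both of our devices have relatives elsewhere. That a Gaussian with inflated variance is optimistic with constant probability is central to the analysis of Thompson sampling \citep{Agrawal13,Abeille17}, and \eqref{eq:markov} uses this observation inside the expectation that defines EI. Linear lower bounds on EI also follow from its convexity, which \citet{Doumont26} use to maximize the acquisition function. Running maxima of lower confidence bounds are a known way to enforce monotonicity, for instance in safe optimization \citep{Sui15}. Here the running maximum appears only in the analysis.

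\section{Conclusion}

The $\mathcal O(\gamma_T\sqrt T)$ bound for GP-EI follows by trapping the largest EI value between a multiple of the regret and the increment of a running maximum plus a confidence width. Like the original theorem, the result concerns the reported points $x_t^+$ and not the queried points. The partition-based Improved-GP-EI of \citet{TranThe22} is a separate algorithm, which we have not treated.

\appendix
\section{Auxiliary Lemmas}\label{app}

The arguments in this appendix are standard \citep{Srinivas12,Abbasi12,Chowdhury17}, and \citet{TranThe22} import the corresponding results by citation. We include them so that the whole proof can be checked here, for every $\lambda>0$.

Let $\psi(x)=k(x,\cdot)$, and let $A_t:H_k\to\mathbb R^t$ be evaluation at $x_1,\dots,x_t$. Then $A_tA_t^*=K_t$ and $A_t\psi(x)=k_t(x)$. Put
\[
V_t=\lambda I+A_t^*A_t=\lambda I+\sum_{i\le t}\psi(x_i)\otimes\psi(x_i).
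\]
The identities $A_t^*(K_t+\lambda I)^{-1}=V_t^{-1}A_t^*$ and $I-V_t^{-1}A_t^*A_t=\lambda V_t^{-1}$ give
\begin{equation}\label{eq:feature}
\sigma_t^2(x)=\lambda\langle\psi(x),V_t^{-1}\psi(x)\rangle_k,\qquad
\mu_t(x)-f(x)=\langle\psi(x),V_t^{-1}(A_t^*\epsilon_{1:t}-\lambda f)\rangle_k.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conf}}

Apply the Cauchy--Schwarz inequality for the form $\langle\cdot,V_t^{-1}\cdot\rangle_k$ to \eqref{eq:feature}. Since $V_t\succeq\lambda I$,
\begin{equation}\label{eq:cs}
|\mu_t(x)-f(x)|\le\big(B+\sqrt{Q_t/\lambda}\big)\sigma_t(x),\qquad
Q_t=\epsilon_{1:t}^\top K_t(K_t+\lambda I)^{-1}\epsilon_{1:t},
\end{equation}
with $Q_0=0$. If $R=0$, the noise vanishes almost surely and the lemma follows from $\omega_t\ge1$. So let $R>0$.

Gram--Schmidt applied to $\psi(x_1),\psi(x_2),\dots$ gives lower triangular matrices $L_t$ with $L_tL_t^\top=K_t/\lambda$, where a vector in the span of its predecessors contributes a zero column. Each $L_t$ is the leading block of the next, and row $i$ depends only on $x_1,\dots,x_i$. For a fixed real sequence $z$, the number $g_i=(L_iz_{1:i})_i$ is therefore $\mathcal F_{i-1}$-measurable. By the noise assumption,
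\[
\exp\Big(\sum_{i\le t}\big(g_i\epsilon_i/R-g_i^2/2\big)\Big)
=\exp\Big(\epsilon_{1:t}^\top L_tz_{1:t}/R-\|L_tz_{1:t}\|^2/2\Big)
\]
is a nonnegative supermartingale that starts at $1$. By Tonelli's theorem, so is its average $N_t$ over independent standard normal $z_1,z_2,\dots$. Evaluating the Gaussian integral, and using $L_t(I+L_t^\top L_t)^{-1}L_t^\top=K_t(K_t+\lambda I)^{-1}$, we find
\[
N_t=\det(I+\lambda^{-1}K_t)^{-1/2}\exp\big(Q_t/(2R^2)\big).
\]
Ville's inequality states that such a supermartingale ever reaches $1/\delta$ with probability at most $\delta$. Outside that event,
\[
Q_{t-1}\le2R^2\big(\gamma_{t-1}+\ln(1/\delta)\big)\le2R^2\omega_t^2\qquad\text{for all }t\ge1.
\]
Substituting this into \eqref{eq:cs} at time $t-1$, and using $B\le B\omega_t$, proves \eqref{eq:conf}.\qed

\subsection{Proof of Lemma~\ref{lem:var}}

Since $V_t\succeq V_{t-1}$, \eqref{eq:feature} gives $\sigma_t(x)\le\sigma_{t-1}(x)\le1$. The Schur complement formula gives
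\[
\det(I+\lambda^{-1}K_t)=\det(I+\lambda^{-1}K_{t-1})\,\big(1+\lambda^{-1}\sigma_{t-1}^2(x_t)\big)
\]
for any sequence of points. Hence $\gamma_t$, and with it $\omega_t$, is nondecreasing. For $v\in[0,1]$ we have $\ln(1+v/\lambda)\ge v/(\lambda+v)\ge v/(1+\lambda)$. Therefore
\[
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le(1+\lambda)\ln\det(I+\lambda^{-1}K_T)\le2(1+\lambda)\gamma_T,
\]
and the Cauchy--Schwarz inequality completes the proof.\qed

\end{document}
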